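# Bias and Variance in Value Function Estimation via Repeated Samples

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov Processes, Value Function Estimation, Bias, Variance, Coupling

## Abstract

Mannor, Simester, Sun and Tsitsiklis (2004) gave second order formulas for the mean and second moment of a value function under model uncertainty, in a classical and in a Bayesian setting. We give a short proof of all four formulas that uses no perturbation expansion. A random walk in the empirical model behaves like a walk in the true model until it uses some sample twice. The bias comes from one walker reusing a sample, and the variance from two walkers sharing one. The argument bounds the approximation error explicitly by $O(n^{-2})$, where $n$ is the smallest number of samples at a state.

## 1. Introduction

The value function of a Markov process is a nonlinear function of the transition matrix, so an unbiased estimate of the model gives a biased estimate of the value. Propositions 4.1–4.4 of Mannor et al. (2004), henceforth MSST, approximate the resulting mean and second moment. This paper gives an elementary proof of those propositions.

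MSST expand a matrix inverse in powers of the error in the transition matrix and evaluate the quadratic terms. The journal version (Mannor et al., 2007) supplies the calculations and shows that the discarded terms are $o(1/n)$. Tang et al. (2021) use the same expansion for a related mean squared error, with remainder $O(n^{-3/2})$. Taylor's theorem or the resolvent identity can replace the infinite expansion, but one must still evaluate the quadratic terms and control higher moments. The delta method (Zhu et al., 2019) gives the covariance of the limiting normal law, but neither the bias nor the convergence of moments.

We instead follow a random walk through the estimated model. The classical case then needs only the mean and variance of a sample average, and the birthday bound: $L$ uniform draws from $n$ objects contain a repetition with probability at most $L^2/(2n)$. No derivative, concentration inequality, or moment beyond the second appears. The Bayesian case follows by the same argument.

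Several ingredients are known. Eq. (2) below is standard (e.g., Azar et al., 2013), and comparing walks in two nearby models is the idea of the simulation lemma (Kearns & Singh, 2002). Grünewälder and Obermayer (2011) trace the bias to cycles. Closest in spirit are Kalyanakrishnan et al. (2025), who obtain sample complexity bounds by separating the selections of samples that contain a repetition from the unbiased ones that do not. The description of a walk in a Dirichlet model as a reinforced walk is also known (see Enriquez & Sabot, 2006). Our contribution is to compute the leading effect of the repetitions, and to show that it is exactly what the MSST formulas express.

Sec. 2 introduces the walkers and Sec. 3 works through an example. Sec. 4 proves the four propositions, numbered as in MSST, and Sec. 5 concludes.

## 2. The Model

### 2.1. Problem Setup

Fix a policy, $m$ states, and a discount factor $0\le\alpha<1$. A model consists of a stochastic matrix $P$ and a matrix $r$ of mean transition rewards, written $R^m$ in MSST. Put

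$$R=(P\circ r)e,\qquad X=(I-\alpha P)^{-1}=\sum_{t\ge0}\alpha^tP^t,\qquad Y=XR,$$

where $\circ$ is the entrywise product and $e$ is the vector of ones. We write $\|\cdot\|$ for the largest absolute entry of a vector or matrix.

We compare a fixed *reference model* $(P,r)$ with a *random model* $(\tilde P,\tilde r)$, whose reward vector and value function are $\tilde R$ and $\tilde Y$. Define the temporal differences and the Bellman residual by

$$\delta_{ij}=r_{ij}+\alpha Y_j-Y_i,\qquad \varepsilon=\tilde R+\alpha\tilde PY-Y.$$

Since $Y=R+\alpha PY$, we have

$$\sum_jP_{ij}\delta_{ij}=0,\qquad \varepsilon_i=\sum_j\tilde P_{ij}\delta_{ij}+\sum_j\tilde P_{ij}(\tilde r_{ij}-r_{ij}).\tag{1}$$

The error $D=\tilde Y-Y$ satisfies $(I-\alpha\tilde P)D=\varepsilon$, so

$$D=\sum_{t\ge0}\alpha^t\tilde P^t\varepsilon.\tag{2}$$

### 2.2. Two Walkers

Given the random model, let $(s_t)$ and $(s'_u)$ be independent Markov chains with transition matrix $\tilde P$, started at $k$ and $l$. Eq. (2) gives

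$$\mathbb E[D_k]=\sum_t\alpha^t\,\mathbb E[\varepsilon_{s_t}],\qquad \mathbb E[D_kD_l]=\sum_{t,u}\alpha^{t+u}\,\mathbb E[\varepsilon_{s_t}\varepsilon_{s'_u}].\tag{3}$$

Sums and expectations may be interchanged because $\mathbb E\|\varepsilon\|^2<\infty$ in every setting below.

To evaluate one term, we run the first walker for $t$ steps and then the second for $u$ steps. We put $L=t+u$, and let $c_{ij}$ count the steps from $i$ to $j$ among these $L$. *Reference walkers* start at the same states and move independently according to $P$.

## 3. An Illustration

Suppose that state 1 pays reward 1 and returns to itself with probability $p$. Otherwise the process is absorbed and earns nothing more. The value of state 1 is $y=1/(1-\alpha p)$, and its estimate from $n$ samples is $\tilde y=\sum_t\alpha^t\tilde p^{\,t}$.

Now $\mathbb E[\tilde p^{\,t}]$ is the probability that $t$ samples, picked with replacement, are all returns. This probability is $p^t$ if the picks are distinct, and $p^{t-1}$ if there is one repetition. One repetition has probability $\binom t2/n+O(t^4/n^2)$, and more than one has probability $O(t^4/n^2)$. Hence

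$$\mathbb E[\tilde y]-y=\frac1n\sum_{t\ge2}\alpha^t\binom t2(p^{t-1}-p^t)+O(n^{-2})=\frac{\alpha^2p(1-p)y^3}{n}+O(n^{-2}).$$

The order of this remainder cannot be improved. Take $p=1/2$ and $\alpha>0$, so that $z=\alpha y(\tilde p-p)$ is symmetric and $|z|<1$. Then

$$\mathbb E[\tilde y]=y\,\mathbb E\big[(1-z^2)^{-1}\big]\ge y+y\,\mathbb E[z^2]+y\,(\mathbb E[z^2])^2.$$

The second term on the right is the leading bias, and the third is a positive multiple of $n^{-2}$.

## 4. Two Approaches

The two settings differ in which model is random.

1. *The classical approach.* The reference model is the true one and the random model is the empirical one.
2. *The Bayesian approach.* The reference model is the posterior mean and the random model is a draw from the posterior.

Each setting will specify sample sizes $n_i$ and a diagonal matrix $Q^{(4)}$ that accounts for reward noise. The other matrices of MSST have a common form. For a state $i$, let $J$ have law $P_{i\cdot}$. Then

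$$Q_{ij}=\frac{P_{ij}}{n_i}\Big(X_{ji}-\sum_kP_{ik}X_{ki}\Big),$$

and $Q^{(1)},Q^{(2)},Q^{(3)}$ are diagonal, with $i$th entries $\operatorname{var}(Y_J)/n_i$, $\operatorname{cov}(Y_J,r_{iJ})/n_i$ and $\operatorname{var}(r_{iJ})/n_i$. They enter the formulas only through

$$b=\alpha^2QY+\alpha(Q\circ r)e,\qquad W=\alpha^2Q^{(1)}+2\alpha Q^{(2)}+Q^{(3)}+Q^{(4)}.$$

Mannor et al. (2007) also group the variance terms in this way. Note that $\sum_jQ_{ij}z_j=\operatorname{cov}(X_{Ji},z_J)/n_i$ for every vector $z$, and that $\delta_{iJ}$ is $r_{iJ}+\alpha Y_J$ minus its mean. Therefore

$$b_i=\frac{\alpha}{n_i}\sum_jP_{ij}\delta_{ij}X_{ji},\qquad W_{ii}=\frac1{n_i}\sum_jP_{ij}\delta_{ij}^2+Q^{(4)}_{ii}.\tag{4}$$

Let $n=\min_in_i$. All errors will be multiples of

$$\theta=\frac1{(1-\alpha)^4n^2}.$$

They are summed using $\sum_L(L+1)(L+2)(L+3)\alpha^L=6/(1-\alpha)^4$, which gives

$$\frac1{n^2}\sum_{L\ge0}(L+1)^3\alpha^L\le6\theta.\tag{5}$$

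### 4.1. The Classical Approach

Each state $i$ has a fixed number $n_i=N_i\ge1$ of samples, and all samples are independent. A sample consists of a destination $J\sim P_{i\cdot}$ and a reward with conditional mean $r_{iJ}$ and finite conditional variance $\sigma_{iJ}^2$. If $N_{ij}$ samples lead from $i$ to $j$, then $\tilde P_{ij}=N_{ij}/N_i$, and $\tilde r_{ij}$ is their average reward (arbitrary if $N_{ij}=0$).

MSST write $Q^{(4)}_{ii}=\sum_jP_{ij}^2\sigma_{ij}^2/N_{ij}$. This needs an interpretation, since $N_{ij}$ is random and may vanish. We first replace $N_{ij}$ by its mean, which leaves the plug-in value unchanged, and set

$$Q^{(4)}_{ii}=\frac1{n_i}\sum_jP_{ij}\sigma_{ij}^2,\qquad K^2=\max_{i,j}\,(\delta_{ij}^2+\sigma_{ij}^2).$$

The other interpretation, with constant denominators and reward errors independent of $\tilde P$, is covered at the end of this subsection.

A walker at $i$ moves by picking one of the $n_i$ samples uniformly and going to its destination. The *history* $h$ of the $L$ steps lists which samples were picked and where they led, but not their rewards. Let $\mu_i=\mathbb E[\varepsilon_i\mid h]$.

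**Lemma 4.1**

*i. Given $h$, the residuals $\varepsilon_1,\dots,\varepsilon_m$ are independent, and*

$$|\mu_i|\le KL/n,\qquad |\operatorname{var}(\varepsilon_i\mid h)-W_{ii}|\le K^2L/n^2.$$

*ii. The walkers can be coupled with reference walkers so that, outside an event of probability at most $L^2/(2n)$, the paths coincide and $\mu_i=\frac1{n_i}\sum_jc_{ij}\delta_{ij}$ for all $i$.*

**Proof.** The residual $\varepsilon_i$ is the average of the $n_i$ terms $(\text{reward}+\alpha Y_J-Y_i)$, one for each sample at $i$. Conditioning on $h$ only fixes the destinations of the picked samples, so the samples remain independent. The term of an unpicked sample has mean $0$ and variance $n_iW_{ii}\le K^2$. The term of a picked sample with destination $j$ has mean $\delta_{ij}$ and variance $\sigma_{ij}^2\le K^2$. At most $L$ samples are picked. This proves (i), and also the formula for $\mu_i$ when no sample is picked twice.

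A newly picked sample at $i$ has a destination with law $P_{i\cdot}$, whatever the past. So the reference walkers may copy our walkers until the first repetition, and make their own draws from then on. After $\ell$ steps, the next pick is a repetition with probability at most $\ell/n$. Summing over $\ell<L$ proves (ii). □

**Proposition 4.1** *The mean satisfies*

$$\big\|\mathbb E[\tilde Y]-Y-\alpha^2XQY-\alpha X(Q\circ r)e\big\|\le6K\theta.$$

**Proof.** Take $u=0$. Since $h$ determines $s_t$, we have $\mathbb E[\varepsilon_{s_t}]=\mathbb E[\mu_{s_t}]$. Outside an event of probability at most $t^2/(2n)$, Lemma 4.1 shows that $\mu_{s_t}$ equals

$$\frac1{n_{s_t}}\sum_{\tau<t}\mathbf 1\{s_\tau=s_t\}\,\delta_{s_\tau s_{\tau+1}}$$

evaluated on the reference path. Both quantities are always at most $Kt/n$ in absolute value, so their means differ by at most $Kt^3/n^2$. The mean on the reference path is

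$$\sum_{\tau<t}\sum_{i,j}(P^\tau)_{ki}\,\frac{P_{ij}\delta_{ij}}{n_i}\,(P^{t-\tau-1})_{ji}.$$

Multiply by $\alpha^t=\alpha^\tau\cdot\alpha\cdot\alpha^{t-\tau-1}$ and sum over $t$. By Eq. (4) the result is $(Xb)_k$. Eqs. (3) and (5) now give $\|\mathbb E[D]-Xb\|\le6K\theta$. □

**Proposition 4.2** *The second moment satisfies*

$$\big\|\mathbb E[\tilde Y\tilde Y^\top]-YY^\top-X\{bR^\top+Rb^\top+W\}X^\top\big\|\le12K(K+\|Y\|)\,\theta.$$

Substituting the definitions of $b$ and $W$ turns the expression in braces into the one displayed by MSST.

**Proof.** By Lemma 4.1(i),

$$\mathbb E[\varepsilon_i\varepsilon_j\mid h]=\mu_i\mu_j+\mathbf 1\{i=j\}\operatorname{var}(\varepsilon_i\mid h)$$

is within $K^2(L^2+L)/n^2$ of $W_{ij}$. Hence $\mathbb E[\varepsilon_{s_t}\varepsilon_{s'_u}]$ is within the same distance of $\mathbb E[W_{s_ts'_u}]$. The entries of $W$ lie in $[0,K^2/n]$, so passing to reference walkers changes the latter mean by at most $K^2L^2/(2n^2)$. Thus

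$$\Big|\mathbb E[\varepsilon_{s_t}\varepsilon_{s'_u}]-\sum_i(P^t)_{ki}W_{ii}(P^u)_{li}\Big|\le\frac{2K^2(L+1)^2}{n^2}.\tag{6}$$

Multiply by $\alpha^{t+u}$ and sum. There are $L+1$ pairs with $t+u=L$, so Eqs. (3) and (5) give

$$\|\mathbb E[DD^\top]-XWX^\top\|\le12K^2\theta.$$

Finally, expand $(Y+D)(Y+D)^\top$, and use Prop. 4.1 and $Y=XR$. □

**Independent reward errors.** Suppose instead that the errors $\tilde r_{ij}-r_{ij}$ have mean zero and given variances $v_{ij}$, and are independent of each other and of the transitions. In this case set

$$Q^{(4)}_{ii}=\sum_jP_{ij}^2v_{ij},\qquad K^2=\max_{i,j}\,\{\delta_{ij}^2+(n_iP_{ij}+1)v_{ij}\}.\tag{7}$$

The printed formula of MSST is the case $v_{ij}=\sigma_{ij}^2/N_{ij}$ with constants $N_{ij}\ge1$. Then $K$ stays bounded when $N_{ij}$ is at least of the order of $N_iP_{ij}$. In all cases the entries of $W$ still lie in $[0,K^2/n]$.

Consider the two sums that make up $\varepsilon_i$ in Eq. (1). Lemma 4.1 with $\sigma=0$ applies to the first. The second affects neither $\mu_i$ nor the independence of the residuals, and it adds $\sum_jv_{ij}\mathbb E[\tilde P_{ij}^2\mid h]$ to the conditional variance. Here $\mathbb E[\tilde P_{ij}^2\mid h]$ is the probability that two further draws from row $i$ both lead to $j$. It is therefore a product of two conditional probabilities, each within $\lambda=(L+1)/n_i$ of $P_{ij}$. Hence

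$$\Big|\sum_jv_{ij}\mathbb E[\tilde P_{ij}^2\mid h]-Q^{(4)}_{ii}\Big|\le\sum_jv_{ij}(2P_{ij}\lambda+\lambda^2)\le\frac{2mK^2(L+1)^2}{n^2}.\tag{8}$$

So Prop. 4.1 is unchanged. The constant $2$ in Eq. (6) becomes $2+2m\le4m$, and Prop. 4.2 holds with the bound $24K(mK+\|Y\|)\theta$.

### 4.2. The Bayesian Approach

All expectations now refer to the posterior. The rows of $\tilde P$ are independent Dirichlet vectors with parameters $a_{ij}=a^0_{ij}+N_{ij}$, where the $a^0_{ij}$ come from the prior and $a_i=\sum_ja_{ij}>0$. The rewards $\tilde r_{ij}$ are independent of each other and of $\tilde P$. They have means $r_{ij}$ and variances $v_{ij}=(1/\rho_{ij}^2+N_{ij}/\sigma_{ij}^2)^{-1}$, where $\rho_{ij}^2$ is the prior variance and $\sigma_{ij}^2$ the observation variance.

Put $P_{ij}=a_{ij}/a_i$ and $n_i=a_i+1$, and define $Q^{(4)}$ and $K$ by Eq. (7). The constant $K$ does not grow with the counts, because

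$$(n_iP_{ij}+1)v_{ij}\le(a_{ij}+2)v_{ij}\le\sigma_{ij}^2+(a^0_{ij}+2)\rho_{ij}^2.$$

We use the mean and covariance of the Dirichlet law (e.g., Gelman et al., 1995):

$$\mathbb E[\tilde P_{ij}]=P_{ij},\qquad \operatorname{cov}(\tilde P_{ij},\tilde P_{ik})=\frac{P_{ij}\mathbf 1\{j=k\}-P_{ij}P_{ik}}{n_i}.\tag{9}$$

In particular, our $Q,Q^{(1)},\dots,Q^{(4)}$ are the matrices $\hat Q,\hat Q^{(1)},\dots,\hat Q^{(4)}$ of MSST. The history $h$ now consists of the two paths alone.

**Lemma 4.2** *Lemma 4.1 holds with two changes. The variance bound in (i) becomes $K^2\big(3L+2m(L+1)^2\big)/n^2$, and the formula for $\mu_i$ in (ii) holds up to $KL^2/n^2$.*

**Proof.** The likelihood of $h$ is $\prod_{i,j}\tilde P_{ij}^{c_{ij}}$. Conditioning on $h$ therefore replaces $a_{ij}$ by $a_{ij}+c_{ij}$ and changes nothing else, so the residuals remain independent. With $c_i=\sum_jc_{ij}$, the next draw from row $i$ has law

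$$p_j=\frac{a_iP_{ij}+c_{ij}}{a_i+c_i}.$$

This is a mixture of $P_{i\cdot}$ and a repetition of an earlier step. The repetition has weight $c_i/(a_i+c_i)\le c_i/n_i$. The coupling and Eq. (8) follow exactly as before.

By Eq. (1),

$$\mu_i=\sum_jp_j\delta_{ij}=\frac1{a_i+c_i}\sum_jc_{ij}\delta_{ij}.$$

Thus $|\mu_i|\le K\min(1,L/n)$, and replacing the denominator by $n_i$ costs at most $KL^2/n^2$.

By Eq. (9) with the updated parameters, the conditional variance of $\sum_j\tilde P_{ij}\delta_{ij}$ is

$$\frac{\sum_jp_j\delta_{ij}^2-\mu_i^2}{n_i+c_i}.$$

Drop $\mu_i^2$, replace $p_j$ by $P_{ij}$, and replace the denominator by $n_i$. Each change costs at most $K^2L/n^2$, and the result is $W_{ii}-Q^{(4)}_{ii}$. Eq. (8) accounts for the rewards. □

**Proposition 4.3** *The posterior mean satisfies*

$$\big\|\mathbb E[\tilde Y]-Y-\alpha^2XQY-\alpha X(Q\circ r)e\big\|\le6K\theta.$$

**Proposition 4.4** *The posterior second moment satisfies*

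$$\big\|\mathbb E[\tilde Y\tilde Y^\top]-YY^\top-X\{bR^\top+Rb^\top+W\}X^\top\big\|\le24K(mK+\|Y\|)\,\theta.$$

**Proof of both.** Use Lemma 4.2 in place of Lemma 4.1. In the proof of Prop. 4.1, the error $Kt^3/n^2$ becomes $K(t^3+t^2)/n^2$, which Eq. (5) still covers. In the proof of Prop. 4.2, Eq. (6) holds with $4m$ in place of $2$. □

## 5. Concluding Remarks

The proof explains each factor in the formulas. In the bias $Xb$, a walker reaches state $i$ (the factor $X_{ki}$) and steps to $j$ ($\alpha P_{ij}$). It then returns to $i$ ($X_{ji}$), picks the same sample again ($1/n_i$), and collects that sample's temporal difference ($\delta_{ij}$). In $XWX^\top$, two walkers reach the same state and pick the same sample. Since $\mathbb E[D]=O(1/n)$, the covariance of $\tilde Y$ is $XWX^\top+O(n^{-2})$ in both settings.

The bounds hold at every sample size and require only finite reward variances. They do not assume that the estimated model is close to the true one. When rewards are estimated from the sampled transitions, the classical bounds do not depend on the number of states.

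As in MSST, the policy and the counts $N_i$ are fixed. The additional bias caused by optimizing the policy on the same data is outside the scope of this argument.

## References

Azar, M. G., Munos, R., & Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, *91*, 325–349.

Enriquez, N., & Sabot, C. (2006). Random walks in a Dirichlet environment. *Electronic Journal of Probability*, *11*. arXiv:math/0503713.

Gelman, A., Carlin, J., Stern, H., & Rubin, D. B. (1995). *Bayesian data analysis*. Chapman and Hall.

Grünewälder, S., & Obermayer, K. (2011). The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning*, *83*. arXiv:0908.3458.

Kalyanakrishnan, S., Shah, S., & Guguloth, S. K. (2025). A view of the certainty-equivalence method for PAC RL as an application of the trajectory tree method. arXiv:2501.02652.

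Kearns, M., & Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*, *49*, 209–232.

Mannor, S., Simester, D., Sun, P., & Tsitsiklis, J. N. (2004). Bias and variance in value function estimation. *Proceedings of the 21st International Conference on Machine Learning*.

Mannor, S., Simester, D., Sun, P., & Tsitsiklis, J. N. (2007). Bias and variance approximation in value function estimates. *Management Science*, *53*, 308–322.

Tang, X., Ying, L., & Zhu, Y. (2021). Operator shifting for model-based policy evaluation. arXiv:2110.12658.

Zhu, Y., Dong, J., & Lam, H. (2019). Uncertainty quantification and exploration for reinforcement learning. arXiv:1910.05471.
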